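# The Metropolis algorithm beyond Lipschitz domains: sharp mixing time on Hölder domains and sharp spectral gap on $s$-John domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Metropolis chain with proposals uniform in a ball of small radius $h$, on a bounded connected open set of $\mathbb R^d$, $d\ge2$, for a measurable density bounded above and away from zero. The spectral gap and total variation estimates of Diaconis, Lebeau and Michel for Lipschitz domains are extended to every domain satisfying a weighted Nash inequality. On every $C^{0,\alpha}$ domain, the gap is at least $ch^\kappa$ and the worst-case mixing time is at most $Ch^{-\kappa}$, where $\kappa=\max(2,(d-1)(1/\alpha-1))$. Both orders are attained on cusps. On every $s$-John domain the gap is at least $ch^{2\max(1,(s-1)(d-1))}$, and this order is also attained.

## 1. Introduction

### 1.1. The sampling problem

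The algorithm of Metropolis et al. [10] was designed to place non-overlapping discs at random in a box. In abstract form, the problem is to sample from a density $\rho$ on an open set $\Omega$. From the current point $x$, one proceeds as follows.

- Draw $y$ uniformly in the ball $B(x,h)$.
- If $y\in\Omega$, move to $y$ with probability $\min(1,\rho(y)/\rho(x))$.
- In all other cases, stay at $x$.

A set defined by constraints can have cusps or narrow passages, where almost all proposals are rejected.

**Question.** How many steps does the algorithm need, from the worst starting point, when $\partial\Omega$ is not Lipschitz?

### 1.2. Framework and basic properties

We assume throughout that:

- $\Omega\subset\mathbb R^d$ is bounded, open and connected, and $d\ge2$;
- $\mu=\rho\,dx$ is a probability measure on $\Omega$, where $\rho$ is Borel and $0<m\le\rho\le M$.

For $x,y\in\Omega$ and $0<h\le1$, put
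$$k_h(x,y)=\frac{1_{|x-y|<h}}{h^d|B_1|}\min\Big(1,\frac{\rho(y)}{\rho(x)}\Big),\qquad a_h(x)=\int_\Omega k_h(x,y)\,dy,$$
where $B_1$ is the unit ball. The chain has kernel $t_h(x,dy)=(1-a_h(x))\delta_x+k_h(x,y)dy$. Its Markov operator $T_h$ is self-adjoint on $L^2(\mu)$, with Dirichlet form
$$\mathcal E_h(u)=\langle(1-T_h)u,u\rangle_\mu=\frac12\iint k_h(x,y)|u(x)-u(y)|^2\,dy\,d\mu(x).$$

**Definition.** The spectral gap, the distance to equilibrium and the mixing time are
$$g(h)=\inf_{u\text{ nonconstant}}\frac{\mathcal E_h(u)}{\operatorname{Var}_\mu(u)},\qquad d_h(n)=\sup_{x\in\Omega}\|t_h^n(x,\cdot)-\mu\|_{TV},\qquad t_{\rm mix}(h)=\min\{n:d_h(n)\le\tfrac14\}.$$

On every domain, for small $h$,
$$g(h)\le Ch^2,\qquad d_h(n)\ge\tfrac12(1-g(h))^n,\qquad t_{\rm mix}(h)\ge c/g(h).\tag{1}$$
For the first bound, take $u(x)=x_1$. For the other two, let $\Pi_0u=\int u\,d\mu$. Then $2d_h(n)$ is the norm of $T_h^n-\Pi_0$ on bounded Borel functions. By symmetry and interpolation, it dominates the norm on $L^2(\mu)$. This description also shows that $2d_h(n)$ is submultiplicative.

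Constants $c,C,h_0>0$ depend only on $\Omega,m,M$ and the exponents in the hypotheses. We write $\asymp$ for two-sided bounds with such constants. Functions are real valued. The norm of $L^p(\Omega,dx)$ is $\|\cdot\|_p$, and $\delta(x)=\operatorname{dist}(x,\partial\Omega)$.

### 1.3. Earlier work

For Lipschitz $\Omega$, Diaconis, Lebeau and Michel [5, Theorem 1.1] proved that $g(h)\asymp h^2$ and $d_h(n)\le Ce^{-ng(h)}$, together with a Weyl-type bound. These are Theorems 1 and 3 of the lecture [11].

Michel [12] considered boundaries that are Lipschitz apart from model cusps
$$\{(x_1,x',x'')\in\mathbb R\times\mathbb R^{d'}\times\mathbb R^{d''}:x_1>0,\ |x'|<x_1^s\}.$$
Let $\gamma$ be the largest value of $(s-1)d'$ over the cusps. For $\gamma<2$ he proved $g(h)\asymp h^2$ and
$$d_h(n)\le Ch^{-\gamma-d/2}e^{-ng(h)(1+O(h^{2-\gamma}))}.$$
The prefactor costs a factor $\log(1/h)$ in the mixing time, and the case $\gamma\ge2$ is left open there. Both [5] and [12] also identify the limits of the rescaled eigenvalues, a question we do not consider. Finite chains on John subsets of graphs are studied in [4].

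### 1.4. Results

For $x\in\Omega$, define
$$\theta_r(x)=r^{-d}|\Omega\cap B(x,r)|,\qquad w(x)=\inf_{0<r\le1}\theta_r(x).$$
Then $a_h\asymp\theta_h$. The weight $w$ is bounded, and it is bounded below on compact subsets of $\Omega$.

Let $\nu\ge d$. We say that $\Omega$ satisfies $(N_\nu)$ if
$$\|v\|_2^2\le C\Big(\varepsilon\int_\Omega w|\nabla v|^2dx+\varepsilon^{-\nu/2}\|v\|_1^2\Big)\qquad\text{for all }v\in C^\infty(\mathbb R^d),\ 0<\varepsilon\le1.\tag{$N_\nu$}$$
The first theorem makes no other assumption on the boundary.

**Theorem 1.** *Assume $(N_\nu)$, and let $\beta=2(\nu-d)/(\nu+2)\in[0,2)$. There are $\delta_0,\delta_1,h_0>0$ such that, for $0<h\le h_0$:*

1. *$\operatorname{Spec}(T_h)\subset[-1+\delta_0,1]$, the eigenvalue $1$ is simple, and $g(h)\asymp h^2$.*
2. *For $0\le\lambda\le\delta_1h^\beta$, the spectrum in $[1-\lambda,1]$ consists of at most $C(1+\lambda h^{-2})^{\nu/2}$ eigenvalues, counted with multiplicity.*
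3. *For all $n\ge0$,*
$$\tfrac12(1-g(h))^n\le d_h(n)\le C(1-g(h))^n.$$

Lipschitz domains satisfy $(N_d)$, and then the exponents are those of [5].

**Definition.** The domain $\Omega$ is *of type* $\gamma\ge0$ if each boundary point has an open neighbourhood $O$, with a bi-Lipschitz map $\Phi$ onto an open subset of $\mathbb R\times\mathbb R^{d'}\times\mathbb R^{d''}=\mathbb R^d$, such that
$$\Phi(O\cap\Omega)=\Phi(O)\cap\{\xi_1>\phi(\xi',\xi'')\}.$$
Here $d'\ge1$, and for some $s\ge1$ with $(s-1)d'\le\gamma$ we require
$$|\phi(\xi',\xi'')-\phi(\zeta',\zeta'')|\le C\big(|\xi'-\zeta'|^{1/s}+|\xi''-\zeta''|\big)\quad\text{when }|\xi'-\zeta'|\le1.$$

Every $C^{0,\alpha}$ domain, $0<\alpha\le1$, is of type $(d-1)(1/\alpha-1)$. The cusp domains of [12] are of type $\gamma$, with the same $\gamma$ as above.

**Theorem 2.** *Let $\Omega$ be of type $\gamma$, let $\kappa=\max(2,\gamma)$, and let $0<h\le h_0$.*

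1. *We have $g(h)\ge ch^\kappa$ and $d_h(n)\le Ce^{-cnh^\kappa}$ for all $n\ge0$.*
2. *If $\gamma<2$, then Theorem 1 applies with $\nu=2(d+\gamma)/(2-\gamma)$ and $\beta=\gamma$.*
3. *If some $p\in\partial\Omega$ satisfies $|\Omega\cap B(p,r)|\le Cr^{d+\gamma}$ for all small $r$, then*
$$g(h)\asymp h^\kappa,\qquad t_{\rm mix}(h)\asymp h^{-\kappa}.$$

Part 2 removes both the prefactor and the error in the exponent from Michel's estimate. Part 3 gives the order of the gap and of the mixing time on his domains for every $\gamma$, including the critical value $\gamma=2$. Applied to $\{|x'|^\alpha<x_1<1\}$, it shows that part 1 is optimal in each class $C^{0,\alpha}$.

The last class allows boundaries that are not graphs. For $s\ge1$, the domain $\Omega$ is *$s$-John* [13] if there are $x_0\in\Omega$ and $c_J>0$ with the following property. Each $x\in\Omega$ is joined to $x_0$ by a curve $\Gamma_x$ in $\Omega$, parametrized by arc length from $x$, with $\delta(\Gamma_x(t))\ge c_Jt^s$. Lipschitz domains and the von Koch snowflake are $1$-John.

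**Theorem 3.** *Let $\Omega$ be $s$-John, let $\gamma=(s-1)(d-1)$, and let $0<h\le h_0$.*

1. *If $\gamma<1$, then Theorem 1 applies with $\nu=(2s-1)d/(1-\gamma)$. In particular $\nu=d$ when $s=1$.*
2. *If $\gamma\ge1$, then $g(h)\ge ch^{2\gamma}$ and $t_{\rm mix}(h)\le Ch^{-2\gamma}\log(1/h)$.*
3. *For each $s$ with $\gamma\ge1$, there is an $s$-John domain on which $g(h)\asymp h^{2\gamma}$.*

Thus $g(h)\asymp h^2$ holds on all $s$-John domains if and only if $s\le d/(d-1)$. We do not know whether the logarithm in Theorem 3(2) is needed.

The proofs use two devices. An averaging operator, available on every domain, replaces the extension to a torus used in [5]. For sharp cusps, we study the chain of accepted moves and then bound the total time lost to rejections. That chain is the *speedy walk* of Kannan, Lovász and Simonovits [9].

## 2. Variational approach

This section requires no regularity of $\Omega$. For $u\in L^2(\Omega)$, put
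$$e_u(x)=\int_\Omega k_h(x,y)|u(x)-u(y)|^2dy,\qquad\text{so that }\int e_u\,d\mu=2\mathcal E_h(u).$$

**Lemma 1.** *There is a linear map $S_h:L^2(\Omega)\to C_c^\infty(\mathbb R^d)$ such that $v=S_hu$ satisfies $\|v\|_1\le C\|u\|_1$ and*
$$\theta_{h/5}(x)\big(|u(x)-v(y)|^2+h^2|\nabla v(y)|^2\big)\le Ce_u(x)\qquad(x\in\Omega,\ |y-x|\le h/5).\tag{2}$$
*In particular,*
$$\int_\Omega\theta_{h/5}\big(|u-v|^2+h^2|\nabla v|^2\big)dx\le C\mathcal E_h(u).\tag{3}$$

*Proof.* We use a standard discrete convolution. Let $r=h/5$. Choose a smooth partition of unity $(\chi_i)$ of $\mathbb R^d$ with $\chi_i\ge0$, $\operatorname{supp}\chi_i\subset B(x_i,r)$ and $|\nabla\chi_i|\le C/h$, such that the balls $B^i=B(x_i,3r)$ have bounded overlap. Let $c_i$ be the Lebesgue mean of $u$ on $B^i\cap\Omega$, or $0$ if this set is empty. Put $v=\sum c_i\chi_i$.

Since $|c_i|\int_\Omega\chi_i\le\int_{B^i\cap\Omega}|u|$, the $L^1$ bound follows.

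If $|y-x|\le r$ and $y\in\operatorname{supp}\chi_i$, then $B(x,r)\subset B^i\subset B(x,h)$. Jensen's inequality gives
$$|u(x)-c_i|^2\le\frac1{|\Omega\cap B(x,r)|}\int_{\Omega\cap B(x,h)}|u(x)-u(z)|^2dz\le\frac{Ce_u(x)}{\theta_r(x)}.$$
Now (2) follows from the identities $v(y)-u(x)=\sum\chi_i(y)(c_i-u(x))$ and $\nabla v(y)=\sum\nabla\chi_i(y)(c_i-u(x))$. ∎

The chain of accepted moves has kernel $P_h(x,dy)=k_h(x,y)dy/a_h(x)$. It is reversible for the measure $\pi=a_h\mu$, which we do not normalize, and
$$\langle(1-P_h)u,u\rangle_\pi=\mathcal E_h(u).$$
We write $\|\cdot\|_\pi$ and $\|\cdot\|_\mu$ for the norms of $L^2(\pi)$ and $L^2(\mu)$.

On a rough domain, $\theta_h$ and $\theta_{h/5}$ need not be comparable pointwise. Part (a) of the next lemma is a substitute for such a comparison.

**Lemma 2.**

(a) *For $0<\epsilon\le1$, we have $\|u\|_\pi^2\le C_\epsilon\big(\int_\Omega\theta_{\epsilon h}u^2dx+\mathcal E_h(u)\big)$.*

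(b) *There is $\delta_0\in(0,1)$, independent of $h$, such that the spectra of $P_h$ and $T_h$ lie in $[-1+\delta_0,1]$.*

(c) *For every Borel set $E\subset\Omega$, we have $\int_Ea_h^{-1}d\mu\le C|E+B(0,h)|$.*

*Proof.* Tile $\mathbb R^d$ by cubes $Q$ of diameter $\epsilon h/2$. Put $m_Q=|Q\cap\Omega|$ and
$$\Sigma(u)=h^{-d}\sum_Qm_Q\int_{Q\cap\Omega}u^2,\qquad\mathcal E^\pm(u)=\frac12\iint k_h(x,y)|u(x)\pm u(y)|^2dy\,d\mu(x).$$
Split the integral $\|u\|_\pi^2=\iint k_h(x,y)u(x)^2dy\,d\mu(x)$ according to the cubes $Q\ni x$ and $Q'\ni y$.

If $m_{Q'}\le m_Q$, the contribution is at most $Ch^{-d}m_Q\int_{Q\cap\Omega}u^2$. If $m_{Q'}>m_Q$, use $u(x)^2\le2u(y)^2+2|u(x)\pm u(y)|^2$. The term $u(y)^2$ then contributes at most $Ch^{-d}m_{Q'}\int_{Q'\cap\Omega}u^2$. Each cube interacts with at most $C_\epsilon$ others. Hence, for either sign,
$$\|u\|_\pi^2\le C_\epsilon\Sigma(u)+4\mathcal E^\pm(u).\tag{4}$$
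Since $h^{-d}m_Q\le\theta_{\epsilon h}$ on $Q\cap\Omega$, the minus sign gives (a).

Now take $\epsilon=1$. Expanding the square shows that
$$\iint_{(Q\cap\Omega)^2}|u(x)+u(y)|^2\ge2m_Q\int_{Q\cap\Omega}u^2,$$
so $\Sigma(u)\le C\mathcal E^+(u)$. By (4), $\langle(1+P_h)u,u\rangle_\pi=\mathcal E^+(u)\ge\delta_0\|u\|_\pi^2$. Therefore
$$\mathcal E_h(u)\le(2-\delta_0)\|u\|_\pi^2\le(2-\delta_0)\|u\|_\mu^2,$$
which proves (b).

Finally, $a_h\ge ch^{-d}m_Q$ on $Q\cap\Omega$, so $\int_{Q\cap\Omega}a_h^{-1}d\mu\le C|Q|$. Summing over the cubes that meet $E$ gives (c). ∎

We also need the following form of Nash's iteration (compare [6]).

**Lemma 3.** *Let $P$ be a Markov operator, reversible for a finite measure, with Dirichlet form $\mathcal E$ and spectrum in $[-1+\delta_0,1]$. All norms refer to that measure. Let $1\le k_0\le k_1$, and let $W>0$ be a function on $[k_0,k_1]$ with $1\le W(k')/W(k)\le(k'/k)^D$ for $k\le k'$. Assume, with $C_0\ge1$, that*
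$$\|u\|_{L^2}^2\le C_0\big(k\,\mathcal E(u)+W(k)^{-1}\|u\|_{L^1}^2\big)\qquad(u\in L^2,\ k_0\le k\le k_1).$$
*If $f$ is a probability density with $\|f\|_{L^2}^2\le C_0/W(k_0)$, then*
$$\|P^{\lfloor k\rfloor}f\|_{L^2}^2\le C(C_0,D,\delta_0)/W(k)\qquad(k_0\le k\le k_1).$$

*Proof.* The sequence $b_j=\|P^jf\|_{L^2}^2$ is nonincreasing, and $b_j-b_{j+1}\ge\delta_0\mathcal E(P^jf)$ by the spectral theorem. Put $F(k)=W(k)b_{\lfloor k\rfloor}$ and let $0<\epsilon\le1/4$. For $k\le k_0/\epsilon$, we have $F(k)\le C_0\epsilon^{-D}$.

For larger $k$, apply the hypothesis at $\epsilon k$. With $B=C_0/W(\epsilon k)$, it gives
$$b_{j+1}-B\le\Big(1-\frac{\delta_0}{C_0\epsilon k}\Big)(b_j-B).$$
There are at least $k/4$ steps between $\lfloor k/2\rfloor$ and $\lfloor k\rfloor$, so
$$F(k)\le C_0\epsilon^{-D}+2^De^{-\delta_0/(4C_0\epsilon)}F(k/2).$$
Choose $\epsilon$ so that the coefficient of $F(k/2)$ is at most $1/2$. Induction gives $F\le2C_0\epsilon^{-D}$. ∎

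## 3. General domains: proof of Theorem 1

### 3.1. Lower bound for the acceptance rate

**Lemma 4.** *Under $(N_\nu)$, we have $\theta_r(x)\ge cr^\beta$ for all $x\in\Omega$ and $0<r\le1$.*

*Proof.* We adapt the classical derivation of volume bounds from Sobolev inequalities (see [8]). Fix $x$ and put $A(r)=|\Omega\cap B(x,r)|$. Let $v$ be a cutoff equal to $1$ on $B(x,r/4)$ and supported in $B(x,r/2)$, with $|\nabla v|\le C/r$.

On the support of $v$, we have $w\le\theta_{r/2}\le2^dr^{-d}A(r)$. Also $\|v\|_1^2\le A(r)\|v\|_2^2$. If $A(r)$ is below a fixed constant, we may take $\varepsilon=(2CA(r))^{2/\nu}$ in $(N_\nu)$ and absorb the $L^1$ term. This gives
$$A(r/4)\le Cr^{-d-2}A(r)^{2+2/\nu}.$$
Since $(d+\beta)(1+2/\nu)=d+2$, the function $F(r)=r^{-d-\beta}A(r)$ then satisfies $F(r/4)\le CF(r)^{2+2/\nu}$.

Hence there is a constant $c_*\in(0,|B_1|)$ such that $F(r)\le c_*$ implies $F(4^{-j}r)\le c_*$ for every $j$. This is impossible, because $F(r')\ge|B_1|$ for $r'<\min(1,\delta(x))$. ∎

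Lemma 4, (3) and the inequality $w\le\theta_{h/5}$ show that $v=S_hu$ satisfies
$$\|u-v\|_2^2\le Ch^{-\beta}\mathcal E_h(u),\qquad\int_\Omega w|\nabla v|^2\le Ch^{-2}\mathcal E_h(u).\tag{5}$$

### 3.2. Lower bound for the spectral gap

Choose a smooth connected open set $\Omega'\Subset\Omega$ with $|\Omega\setminus\Omega'|$ small. Let $\bar v$ be the mean of $v$ on $\Omega'$. The Poincaré inequality on $\Omega'$, where $w\ge c$, gives
$$\|v-\bar v\|_1\le C_{\Omega'}\Big(\int_\Omega w|\nabla v|^2\Big)^{1/2}+|\Omega\setminus\Omega'|^{1/2}\|v-\bar v\|_2.$$
Insert this in $(N_\nu)$, applied to $v-\bar v$ with $\varepsilon=1$, and absorb the last term. We obtain $\|v-\bar v\|_2^2\le C\int w|\nabla v|^2$.

By (5), $\operatorname{Var}_\mu(u)\le Ch^{-2}\mathcal E_h(u)$. Together with (1) and Lemma 2(b), this proves part 1.

### 3.3. Control of small eigenvalues

Consider the form $\mathcal Q(v)=\int_\Omega w|\nabla v|^2$ on restrictions to $\Omega$ of smooth functions on $\mathbb R^d$. It is closable, since $w$ is locally bounded below. Its closure is a Dirichlet form, since smooth contractions operate on it. Optimizing $(N_\nu)$ in $\varepsilon$ gives
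$$\|v\|_2^{2+4/\nu}\le C(\mathcal Q(v)+\|v\|_2^2)\|v\|_1^{4/\nu}.$$

By [2, Theorem 2.1], this inequality implies that the semigroup of $\mathcal Q$ has $L^1\to L^\infty$ norm at most $Ct^{-\nu/2}$ for $t\le1$. Its trace is therefore at most $Ct^{-\nu/2}$. Taking $t=(1+\Lambda)^{-1}$, we see that $\mathcal Q$ has at most $C(1+\Lambda)^{\nu/2}$ eigenvalues in $[0,\Lambda]$.

Let $E_\lambda$ be the spectral subspace of $T_h$ for $[1-\lambda,1]$, where $\lambda\le\delta_1h^\beta$. If $\delta_1$ is small, (5) gives, for $u\in E_\lambda$,
$$\|u-S_hu\|_2\le\tfrac12\|u\|_2,\qquad\mathcal Q(S_hu)\le C\lambda h^{-2}\|S_hu\|_2^2.$$
Thus $S_h$ is injective on $E_\lambda$, and the min-max principle proves part 2.

### 3.4. Total variation estimate

Combining $(N_\nu)$, (5) and $\|S_hu\|_1\le C\|u\|_1$, we get
$$\|u\|_\mu^2\le C\big(k\,\mathcal E_h(u)+(kh^2)^{-\nu/2}\|u\|_{L^1(\mu)}^2\big),\qquad h^{-\beta}\le k\le h^{-2}.$$
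Fix $x\in\Omega$, and write $a=a_h(x)$ and $g=g(h)$. The first accepted position has density $q=k_h(x,\cdot)/(a\rho)$ with respect to $\mu$. By Lemma 4,
$$\|q\|_\mu^2\le\sup q\le Ch^{-d-\beta}=C(h^{2-\beta})^{-\nu/2}.$$
Lemma 3, with $W(k)=(kh^2)^{\nu/2}$, gives $\|T_h^{n_0}q\|_\mu\le C$ for $n_0=\lfloor h^{-2}\rfloor$.

For small $h$, we have $g\le\delta_0$ and $(1-g)^{n_0}\ge c$. It follows that
$$\|T_h^nq-1\|_{L^1(\mu)}\le C(1-g)^n\qquad\text{for all }n\ge0.$$
This is trivial for $n\le n_0$, and it follows from the spectral theorem for $n\ge n_0$.

Conditioning on the time of the first accepted move gives
$$t_h^n(x,\cdot)=(1-a)^n\delta_x+\sum_{j=1}^na(1-a)^{j-1}(T_h^{n-j}q)\,\mu.\tag{6}$$
Since $\beta<2$, we have $a\ge ch^\beta\ge2g$ for small $h$. Hence $(1-a)^n\le(1-g)^n$ and
$$\sum_{j\ge1}a(1-a)^{j-1}(1-g)^{-j}=\frac a{a-g}\le2.$$
So (6) yields $d_h(n)\le C(1-g)^n$. The lower bound is in (1). ∎

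## 4. Application to Hölder domains and cusps

In this section we prove Theorem 2.

### 4.1. Paths into the interior

Cover $\overline\Omega$ by finitely many open sets $O_i'\Subset O_i$, where each $O_i$ is a chart as in the definition. Around an interior point, take $\Phi$ to be the identity and $\phi$ a very negative constant. Put $\Omega_i=\Omega\cap O_i'$. After increasing $s$, we may assume that $(s-1)d'=\gamma$ in each chart.

In a fixed chart, let $H(\xi)=\xi_1-\phi(\xi',\xi'')$ and $Z=\{(z',z''):|z'|,|z''|<\epsilon_0\}$. If $\epsilon_0$ is small, then for $z\in Z$ and $0\le t\le1$,
$$H\big(\xi+(t,t^sz',tz'')\big)\ge H(\xi)+t/2.\tag{7}$$
Fix a small $t_0>0$. For $0\le t\le t_0$, and for $x\in\Omega$ in a fixed neighbourhood of $\overline{O_i'}$, define
$$\Gamma_t^zx=\Phi^{-1}\big(\Phi(x)+(t,t^sz',tz'')\big)\in\Omega.$$
The path $t\mapsto\Gamma_t^zx$ is uniformly Lipschitz. Let $M_tF(x)$ be the mean of $F(\Gamma_\tau^zx)$ over $(\tau,z)\in[t/2,t]\times Z$.

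**Lemma 5.** *There is $\epsilon\in(0,1)$ such that the following hold for $x\in\Omega_i$, $z\in Z$, $0\le t\le t_0$ and $F\ge0$.*

(a) *$\int_{\Omega_i}F\circ\Gamma_t^z\le C\int_\Omega F$.*

(b) *$M_tF(x)\le Ct^{-d-\gamma}\int_\Omega F$ if $t>0$.*

(c) *$\theta_r(\Gamma_t^zx)\ge c\min\big(1,(t+r)^{\gamma+1}/r\big)$ for $0<r\le1$.*

(d) *$\theta_{\epsilon h}(x)\le C\theta_{h/5}(\Gamma_t^zx)$ for $h\le h_0$.*

*Proof.* The maps $x\mapsto\Gamma_t^zx$ are uniformly bi-Lipschitz, which gives (a). For small $\epsilon$, they send $\Omega\cap B(x,\epsilon h)$ into $\Omega\cap B(\Gamma_t^zx,h/5)$, which gives (d). The map $(\tau,z)\mapsto(\tau,\tau^sz',\tau z'')$ is injective with Jacobian $\tau^{d-1+\gamma}$, which gives (b).

For (c), it suffices to consider small $r$. By (7), the point $\xi=\Phi(\Gamma_t^zx)$ satisfies $H(\xi)\ge t/2$. For a small $c_1$ and then a small $c_2$, the box
$$\xi+\{\zeta:\ c_1r<\zeta_1<2c_1r,\ \ |\zeta'|<c_2\min(r,(t+r)^s),\ \ |\zeta''|<c_2r\}$$
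lies in $\Phi(\Omega\cap B(\Gamma_t^zx,r))$. Its volume is $cr^d\min(1,(t+r)^s/r)^{d'}$. Finally,
$$\Big(\frac{(t+r)^s}r\Big)^{d'}=(t+r)^\gamma\Big(\frac{t+r}r\Big)^{d'}\ge\frac{(t+r)^{\gamma+1}}r.\qquad∎$$

In particular, $\theta_r\ge cr^\gamma$ on $\Omega$, and $w(\Gamma_t^zx)\ge ct^\gamma$. For smooth $v$ we also have
$$|v(x)-v(\Gamma_t^zx)|\le C\int_0^t|\nabla v|(\Gamma_\tau^zx)\,d\tau.\tag{8}$$

### 4.2. The case $\gamma<2$

By (8), Minkowski's inequality and Lemma 5(a),
$$\|v-M_tv\|_{L^2(\Omega_i)}\le C\int_0^t\tau^{-\gamma/2}d\tau\,\Big(\int_\Omega w|\nabla v|^2\Big)^{1/2}.$$
Lemma 5(a),(b) give $\|M_tv\|_{L^2(\Omega_i)}^2\le Ct^{-d-\gamma}\|v\|_1^2$. Summing over $i$, we get
$$\|v\|_2^2\le Ct^{2-\gamma}\int_\Omega w|\nabla v|^2+Ct^{-d-\gamma}\|v\|_1^2,\qquad0<t\le t_0.$$
With $\varepsilon=(t/t_0)^{2-\gamma}$, this is $(N_\nu)$ for $\nu=2(d+\gamma)/(2-\gamma)$. This proves part 2, and hence part 1 when $\gamma<2$.

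In §§4.3–4.6 we assume $\gamma\ge2$.

### 4.3. Lower bound for the spectral gap

Let $v=S_hu$. By (3), $\|u-v\|_2^2\le Ch^{-\gamma}\mathcal E_h(u)$. By (8), (3) and Lemma 5(a),(c),
$$\|v-v\circ\Gamma_{t_0}^0\|_{L^2(\Omega_i)}\le\frac Ch\,\mathcal E_h(u)^{1/2}\int_0^{t_0}\Big(1+\frac{h^{1/2}}{(t+h)^{(\gamma+1)/2}}\Big)dt\le Ch^{-\gamma/2}\mathcal E_h(u)^{1/2}.$$

All the sets $\Gamma_{t_0}^0(\Omega_i)$ lie in one smooth connected open set $\Omega'\Subset\Omega$. Let $\bar v$ be the mean of $v$ on $\Omega'$. Lemma 5(a), the Poincaré inequality on $\Omega'$ and (3) give
$$\|v\circ\Gamma_{t_0}^0-\bar v\|_{L^2(\Omega_i)}^2\le Ch^{-2}\mathcal E_h(u).$$
These three bounds show that $g(h)\ge ch^\gamma$.

The gap alone gives $t_{\rm mix}(h)\le Ch^{-\gamma}\log(1/h)$. The next three steps remove the logarithm.

### 4.4. Nash inequality for the accepted moves

For $h\le t\le1$, put
$$V(t)=t^{d+\gamma}\min(1,t^{\gamma+1}/h).$$
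Then $V(h)=h^{d+2\gamma}$, $V(1)=1$ and $V(t)\ge t^{d+2\gamma}$.

**Lemma 6.** *For $h\le t\le1$ and $u\in L^2(\Omega)$,*
$$\|u\|_\pi^2\le C(t/h)^2\mathcal E_h(u)+CV(t)^{-1}\|u\|_{L^1(\pi)}^2.$$

*Proof.* After changing the constants, we may assume $t\le t_0$. Let $b=\theta_{\epsilon h}$, with $\epsilon$ as in Lemma 5, and let $v=S_hu$. For $\tau\le t$, write
$$u-u\circ\Gamma_\tau^z=(u-v)+(v-v\circ\Gamma_\tau^z)+(v-u)\circ\Gamma_\tau^z.$$
By Lemma 5(d), $b(x)$ is at most $C\theta_{h/5}$ evaluated at any point of the path from $x$. So (8), Lemma 5(a) and (3) bound the $L^2(\Omega_i,b\,dx)$ norm of the right side by $C(1+\tau/h)\mathcal E_h(u)^{1/2}$. Averaging over $(\tau,z)$ gives
$$\int_{\Omega_i}b\,|u-M_tu|^2\le C(t/h)^2\mathcal E_h(u).$$

Since $\theta_{h/5}\le Ca_h$, Lemma 5(a),(d) and Lemma 5(b),(c) give respectively
$$\int_{\Omega_i}b\,|M_tu|\le C\|u\|_{L^1(\pi)},\qquad\sup_{\Omega_i}|M_tu|\le CV(t)^{-1}\|u\|_{L^1(\pi)}.$$
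Their product bounds $\int_{\Omega_i}b\,|M_tu|^2$. Sum over $i$ and apply Lemma 2(a). ∎

Start the chain at $x\in\Omega$, and let $Y_0=x,Y_1,Y_2,\dots$ be the successive accepted positions. Let $f_k$ be the density of $Y_{k+1}$ with respect to $\pi$. Then $f_k=P_h^kf_0$, and
$$f_0(y)=\frac{k_h(x,y)}{a_h(x)a_h(y)\rho(y)}\le Ch^{-d-2\gamma}.$$
Thus $\|f_0\|_\pi^2\le C/V(h)$. Apply Lemma 3 to $P_h$ with $W(k)=V(h\sqrt k)$. By Lemma 6, uniformly in $x$,
$$\|f_k\|_\pi^2\le C/V(h\sqrt k),\qquad1\le k\le K:=\lfloor h^{-2}\rfloor.\tag{9}$$

### 4.5. Control of the rejected moves

Let $\tau_*$ be the time at which the Metropolis chain makes its $(K+1)$-st accepted move.

**Lemma 7.** *We have $\sup_{x\in\Omega}\mathbb E_x\tau_*\le Ch^{-\gamma}$.*

*Proof.* The mean holding time at $y$ is $1/a_h(y)\le Ch^{-\gamma}$. Therefore
$$\mathbb E_x\tau_*\le Ch^{-\gamma}+\sum_{k=1}^KI_k,\qquad I_k=\mathbb E_x\frac1{a_h(Y_{k+1})}=\int f_k\,d\mu.$$
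By Cauchy–Schwarz and Lemma 2(c),
$$\int_Ef_k\,d\mu\le C\|f_k1_E\|_\pi\,|E+B(0,h)|^{1/2}.\tag{10}$$
Put $\eta=1/(1+\gamma)$, $\sigma=\eta/(d+2\gamma)<1/4$ and $k_*=h^{-2+2\sigma}$.

*Large $k$.* Suppose $k_*<k\le K$, and take $E=\{y\in\Omega:\delta(y)<h\}$. In each chart, a point within $2h$ of $\partial\Omega$ satisfies $|H|\le Ch^{1/s}\le Ch^\eta$. Hence $|E+B(0,h)|\le Ch^\eta$.

On the other hand, $V(h\sqrt k)\ge h^{\sigma(d+2\gamma)}=h^\eta$. So (9) and (10) give $\int_Ef_k\,d\mu\le C$. Outside $E$ we have $a_h\ge m/M$, and therefore $I_k\le C$. These values of $k$ contribute at most $Ch^{-2}\le Ch^{-\gamma}$.

*Small $k$.* Suppose $1\le k\le k_*$. Carne's formula [3] states that
$$P_h^k=\sum_{j\in\mathbb Z}\mathbb P(\mathsf S_k=j)\,\mathsf T_{|j|}(P_h),$$
where $\mathsf S_k$ is the simple random walk on $\mathbb Z$ and $\mathsf T_j$ is the Chebyshev polynomial of degree $j$. The operator $\mathsf T_j(P_h)$ is a contraction of $L^2(\pi)$, and $\mathsf T_j(P_h)f_0$ vanishes outside $B(x,(j+1)h)$. Thus, for $R>0$,
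$$\|f_k1_{\Omega\setminus B(x,(R+1)h)}\|_\pi\le2e^{-R^2/(2k)}\|f_0\|_\pi.$$

Take $R=k^{1/2+\sigma/d}$. Since $f_k$ vanishes outside $B(x,(k+1)h)$, (10) bounds the contribution to $I_k$ from outside $B(x,(R+1)h)$ by
$$Ch^{-\gamma}k^{d/2}\exp(-k^{2\sigma/d}/2).$$
The sum of these terms over $k$ is at most $Ch^{-\gamma}$.

Put $t=h\sqrt k$. By (9) and (10), the contribution from inside the ball is at most
$$Ck^{\sigma/2}t^{d/2}V(t)^{-1/2}\le Ck^{\sigma/2}\big(t^{-\gamma/2}+h^{1/2}t^{-\gamma-1/2}\big)\le Ck^{\sigma/2}\big(h^{-\gamma/2}k^{-1/2}+h^{-\gamma}k^{-5/4}\big),$$
where the last step uses $\gamma\ge2$. The sum over $k\le k_*$ is at most
$$Ch^{-\gamma/2}k_*^{(1+\sigma)/2}+Ch^{-\gamma}\le Ch^{-\gamma/2-1}+Ch^{-\gamma}\le Ch^{-\gamma}.\qquad∎$$

### 4.6. Total variation estimate

To pass from the random time $\tau_*$ to a fixed time, we use a maximal inequality, following an idea of Basu, Hermon and Peres [1]. Stein's theorem [14] gives, for any reversible Markov operator $T$,
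$$\big\|\sup_{j\ge0}|T^ju|\big\|_{L^2}\le C\|u\|_{L^2},$$
with a universal constant. (Apply it to the positive semidefinite operator $T^2$ and to the functions $u$ and $Tu$.)

The position $Y_{K+1}$ at time $\tau_*$ has density $a_hf_K$ with respect to $\mu$. By (9),
$$\|a_hf_K\|_\mu\le\|f_K\|_\pi\le C.$$
Let $u=1_A-\mu(A)$, where $A\subset\Omega$ is Borel. The strong Markov property, Lemma 7 and the maximal inequality give
$$|T_h^{2n}u(x)|\le\mathbb P_x(\tau_*>n)+\mathbb E_x\sup_{j\ge n}|T_h^ju|(Y_{K+1})\le\frac{Ch^{-\gamma}}n+C\|T_h^nu\|_\mu.$$
By §4.3 and Lemma 2(b), the last term is at most $Ce^{-cnh^\gamma}$. Hence $d_h(2n)\le1/4$ for some $n\le Ch^{-\gamma}$. Submultiplicativity of $2d_h$ completes the proof of part 1.

### 4.7. Optimality

Let $\gamma\ge0$ be arbitrary, and let $p$ be as in part 3. On $A=\Omega\cap B(p,h)$ we have $a_h\le Ch^\gamma$. Thus $\mathcal E_h(1_A)\le Ch^\gamma\mu(A)$, while $\operatorname{Var}_\mu(1_A)\ge\mu(A)/2>0$ for small $h$. Hence $g(h)\le Ch^\gamma$. Part 3 now follows from (1) and part 1. ∎

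## 5. Application to $s$-John domains

In this section we prove Theorem 3. Chains of cubes and room-and-corridor examples are classical tools for Poincaré inequalities on these domains; see [7, 13].

The John curves have bounded length. Choose $l\ge1$ larger than all these lengths, and let each curve rest at $x_0$ until time $l$. After decreasing $c_J$, we have $\delta(\Gamma_x(t))\ge c_Jt^s$ on $[0,l]$.

For $0<t\le l$, let $\Omega^t$ be the component of $\{y\in\Omega:\delta(y)>c_Jt^s/2\}$ containing $x_0$. It contains the open $c_Jt^s/2$-neighbourhood of $\Gamma_x([t,l])$ for every $x$.

### 5.1. Volume of balls

We claim that, for $0<r\le1$,
$$\theta_r\ge cr^\gamma\ \text{ on }\Omega,\qquad\theta_r\ge c\min\big(1,(t+r)^{\gamma+1}/r\big)\ \text{ on }\Omega^t.\tag{11}$$
Both bounds are clear at $y$ if $|y-x_0|\le r/2$. Otherwise, every path from $y$ to $x_0$ crosses the annulus $r/4\le|\cdot-y|\le r/2$.

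Suppose $\delta\ge\varrho$ along the crossing, and put $\varrho'=\min(r,\varrho)$. Then $\Omega\cap B(y,r)$ contains at least $cr/\varrho'$ disjoint balls of radius $\varrho'/8$ centred on the path. So $\theta_r(y)\ge c\min(1,\varrho/r)^{d-1}$.

The John curve of $y$ allows $\varrho=cr^s$. This gives the first bound, and also the second when $r\ge t$. For $y\in\Omega^t$, a path in $\Omega^t$ allows $\varrho=ct^s$, which gives the second bound when $r\le t$. This proves (11). In particular, $w\ge ct^\gamma$ on $\Omega^t$.

### 5.2. Chains of cubes

Let $\varrho_t=\epsilon_1t^s$, with $\epsilon_1$ small enough that $\varrho_t\le t$ on $(0,l]$. For smooth $v$, let $A_tv(x)$ be the mean of $v$ on $B(\Gamma_x(t),\varrho_t)$.

**Lemma 8.** *For $0<t\le l/2$, there is a measurable function $D_t$ on $\Omega$ such that*
$$|A_{2t}v(x)-A_tv(x)|\le D_t(x),\qquad\|D_t\|_2^2\le Ct^{2-\gamma}\int_{\Omega^t}|\nabla v|^2.\tag{12}$$

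*Proof.* Consider a grid of closed cubes of side $\varrho_t$. The arc $\Gamma_x([t,2t])$ meets at most $Ct/\varrho_t$ of them. Among these, choose a chain of distinct cubes from one containing $\Gamma_x(t)$ to one containing $\Gamma_x(2t)$, in which consecutive cubes touch.

Let $Q^*$ be the cube $Q$ dilated about its centre by the factor $2^{s+1}+3$. It contains the neighbours of $Q$. At each end of the chain, it also contains the corresponding averaging ball. If $\epsilon_1$ is small, all these cubes $Q^*$ lie in $\Omega^t\cap B(x,3t)$, and they have bounded overlap.

By the Poincaré inequality on $Q^*$, the squared difference of two successive means is at most $C\varrho_t^{2-d}\int_{Q^*}|\nabla v|^2$. Cauchy–Schwarz along the chain gives
$$|A_{2t}v(x)-A_tv(x)|^2\le Ct\varrho_t^{1-d}\int_{\Omega^t\cap B(x,3t)}|\nabla v|^2=:D_t(x)^2.$$
Integrate in $x$ and use $d+1-s(d-1)=2-\gamma$. ∎

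### 5.3. The case $\gamma<1$

Since $A_tv(x)\to v(x)$ as $t\to0$, we have
$$|v(x)|\le Ct^{-sd}\int_{\Omega\cap B(x,2t)}|v|+\sum_{j\ge1}D_{2^{-j}t}(x).$$
Take $L^2$ norms. Young's convolution inequality, (12) and the bound $w\ge c\tau^\gamma$ on $\Omega^\tau$ give
$$\|v\|_2^2\le Ct^{2-2\gamma}\int_\Omega w|\nabla v|^2+Ct^{-(2s-1)d}\|v\|_1^2,\qquad0<t\le1.$$
This is $(N_\nu)$ with $\nu=(2s-1)d/(1-\gamma)$, and part 1 follows.

### 5.4. The case $\gamma\ge1$

Let $v=S_hu$, and choose $t_*=2^{-J}l\in(h/20,h/10]$. The ball defining $A_{t_*}v(x)$ lies in $B(x,h/5)$. So (2) and (11) give
$$|u(x)-A_{t_*}v(x)|^2\le Ch^{-\gamma}e_u(x).$$
For $t_*\le t\le l/2$, the estimates (12), (11) and (3) give
$$\|D_t\|_2^2\le Ct^{2-\gamma}(1+ht^{-\gamma-1})h^{-2}\mathcal E_h(u)\le C\Big(t+\frac ht\Big)h^{-2\gamma}\mathcal E_h(u).$$
The sum of $(t+h/t)^{1/2}$ over $t=t_*,2t_*,\dots,l/2$ is bounded independently of $h$. Moreover, $A_lv$ is constant. Hence $\operatorname{Var}_\mu(u)\le Ch^{-2\gamma}\mathcal E_h(u)$, that is, $g(h)\ge ch^{2\gamma}$.

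In (6) we now have $a\ge ch^\gamma$ and $\|q\|_\mu^2\le Ch^{-d-\gamma}$. Separating the terms with $j\le n$ gives
$$d_h(2n)\le e^{-cnh^\gamma}+Ch^{-(d+\gamma)/2}e^{-cnh^{2\gamma}}.$$
This proves part 2.

### 5.5. Optimality

Write $x=(x',x_d)$. For $j\ge4$, let $t_j=2^{-j}$ and $p_j=(10t_j,\frac12,\dots,\frac12)\in\mathbb R^{d-1}$. Define corridors and rooms by
$$C_j=\{|x'-p_j|<t_j^s,\ 0\le x_d\le4t_j\},\qquad R_j=\{|x'-p_j|<t_j,\ 4t_j<x_d<5t_j\}.$$
Let $\Omega$ be the union of these sets and the cube $(0,1)^{d-1}\times(-1,0)$. It is bounded, open and connected.

It is also $s$-John. From a point of $R_j$, go straight to the centre of $R_j$. From a point of $C_j$, go horizontally to the axis $x'=p_j$. On these segments, $\delta$ is at least a constant times the length travelled. Next follow the axis down to $(p_j,-t_j)$. There $\delta\ge ct_j^s$, and the total length so far is at most $Ct_j$. Finally, go straight to the centre of the cube. On this segment $\delta\ge c(t_j+\tau)$ after length $\tau$. Points of the cube go straight to its centre.

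Given small $h$, choose $j$ with $t_j/2<h\le t_j$. Let $u$ be the indicator function of $R_j\cup(C_j\cap\{x_d>2t_j\})$. If $x,y\in\Omega$ satisfy $|x-y|<h$ and $u(x)\ne u(y)$, then both points lie in $C_j$. Therefore
$$\mathcal E_h(u)\le Ch^{-d}|C_j|^2\le Ch^{d+2\gamma},\qquad\operatorname{Var}_\mu(u)\ge ch^d.$$
Thus $g(h)\le Ch^{2\gamma}$, which together with part 2 proves part 3. ∎

**Remark.** The weight $w$ cannot be dropped from Theorem 1. For $1<\gamma<2$, the argument of §5.3 shows that this domain satisfies the unweighted version of $(N_\nu)$, with $\nu=2(2s-1)d/(2-\gamma)$. Its acceptance rate is everywhere at least $ch^\gamma\gg h^2$. Nevertheless $g(h)\asymp h^{2\gamma}\ll h^2$.
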